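# Optimal Safe Testing and Effect Estimation with Many Strata and Arbitrary Arrivals

Claude

*Autonomous unpublished manuscript*

## Abstract

In sequential studies, the stratum and the treatment of the next subject may depend on earlier outcomes in an unknown way. We determine how much data an anytime-valid test for stratified count data then needs. With $K$ strata and common log odds ratio $\beta$, the answer is of order $\log(1/\alpha)/\beta^2+K/\beta^{2/3}$. A simple e-process is asymptotically as efficient as an oracle when there are $o(n^{2/3})$ strata for $n$ subjects, and beyond that point no test is. The lower bound comes from an ordinary randomized trial whose data the null hypothesis can reproduce exactly. We also find the optimal order for effects of unknown sign, and we construct confidence sequences for the odds ratio whose dependence on $K$ is optimal.

## 1 INTRODUCTION

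Mantel–Haenszel methods tolerate many small strata (Breslow, 1981), but they assume that outcomes do not influence data collection. Turner and Grünwald (2023), henceforth TG, gave an anytime-valid counterpart that requires neither known allocation probabilities nor a model for the order of arrival. They name a restriction to few strata as the cost of this freedom.

We determine what the cost really is. We allow the next stratum and the next group to depend on all earlier outcomes. This happens when strata are patients, users or hospitals that switch treatment, or drop out, in response to their results.

Write $\ell=\log(1/\alpha)$. In Section 2 we show that the optimal expected amount of data is, up to universal constants,

$$
\frac{\ell}{\beta^2}+\frac{K}{\beta^{2/3}}
\qquad\text{or}\qquad
\frac{\ell}{\beta^2}+\frac{K^{2/3}\ell^{1/3}}{\beta^2}+\frac{K}{\beta^{6/5}}.
$$

The first expression applies when every stratum has log odds ratio $\beta$, and the second when each has log odds ratio $\pm\beta$ with unknown sign. In Section 3 we construct confidence sequences in which the strata add only a term of order $(K/n)^{3/2}$ to the width.

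**E-Processes.** We call a nonnegative process $(E_n)$ an *e-process* if, under each null distribution, it is bounded above by a supermartingale starting at 1. By Ville's inequality, it then ever reaches $1/\alpha$ with probability at most $\alpha$. A *safe test* is a stopping time $\tau$, the time of rejection, with $P(\tau<\infty)\le\alpha$ under every null distribution. E-processes are compared by their expected logarithm under the alternative. The best possible value is called growth-rate optimal, or GRO (Grünwald, de Heide and Koolen, 2024).

**Setting.** Subject $t=1,2,\dots$ has a stratum $k_t\in\mathbb N$, a group $X_t\in\{0,1\}$ and an outcome $Y_t\in\{0,1\}$. An *arrival rule* is any specification of the conditional law of $(k_t,X_t)$ given all earlier data. Given the past and $(k_t,X_t)$, the outcome is Bernoulli$(\theta_{X_t,k_t})$, with $\theta_{x,k}\in(0,1)$. Let $\sigma(u)=1/(1+e^{-u})$ and $\beta_k=\sigma^{-1}(\theta_{1,k})-\sigma^{-1}(\theta_{0,k})$. The global null is

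$$
\mathcal H_0:\quad \beta_k=0\text{ for all }k,\text{ with any arrival rule.}
$$

Every pair of parameter and rule is allowed, so arrivals may be related to the baseline risks.

Let $K_n$ be the number of strata seen by time $n$. A rule that never varies the treatment reveals nothing, so we measure the amount of data by the *information*

$$
I_n=\sum_{t\le n}e_t(1-e_t)\,v_{k_t},\qquad e_t=P(X_t=1\mid\text{past},k_t),\quad v_k=\theta_{0,k}(1-\theta_{0,k}).
$$

If risks and allocation probabilities stay away from 0 and 1, then $I_n$ is of order $n$. The statistician does not know $e_t$. Define

$$
\mathcal I_+(\beta,K)=\inf_{\text{safe }\tau}\ \sup\ \mathbf E[I_\tau],
$$

where the supremum runs over all parameters with $\beta_k=\beta$ for every $k$, and all rules that use at most $K$ strata. Define $\mathcal I_\pm(\beta,K)$ in the same way with $|\beta_k|=\beta$. Throughout, $\alpha\le1/8$, and $c,C,\beta_0$ are positive universal constants.

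**Related Work.** TG multiply e-variables over independent, completed blocks. Wang et al. (2026) study e-variables for tables arriving in batches. Model-X tests handle arbitrary covariates but need the probabilities $e_t$ (Shaer et al., 2023; Grünwald, Henzi and Lardy, 2024).

Universal inference (Wasserman et al., 2020) and the bounds of Kaufmann and Koolen (2021) hold under every rule. They give up at least a constant amount of log evidence per stratum, which corresponds to a term $K/\beta^2$ in place of our $K/\beta^{2/3}$. In adaptive regression with general covariates, a factor of the dimension can be unavoidable (Lattimore, 2023; see also Lin et al., 2023).

For strata of size $T$, feedback biases fixed-effect estimators at order $1/T$ (Nickell, 1981). Corrections exist when stratum sizes are unrelated to outcomes (Hahn and Kuersteiner, 2011). Feedback can also destroy point identification of the odds ratio (Bonhomme et al., 2023), and different dropout models can fit data equally well (Molenberghs et al., 2008). We show that feedback and dropout together leave an ambiguity of exact order $T^{-3/2}$. To our knowledge, this order and the two rates displayed above are new.

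## 2 E-VARIABLES FOR THE GLOBAL NULL WITH MANY STRATA

Once arrivals depend on outcomes, unfinished blocks cannot be ignored. Let all risks equal $1/2$. Give each new stratum a control subject, and add a treated subject only if the control outcome is 0. The null is true, yet the completed blocks look exactly like data with risks 0 and $1/2$. This does not contradict TG, whose guarantee assumes independent blocks, but it shows that some payment per stratum is needed.

**An e-process with an entry fee.** Fix $0<\beta\le\eta\le1/20$, and put

$$
m=\lceil(\beta\eta)^{-2/3}\rceil,\qquad f=\frac{\beta}{2\eta\sqrt m}.
$$

The first $m$ subjects of stratum $k$ form its *pilot*, with mean outcome $\tilde\theta_k$. For these subjects set $S_t=1$. Each stratum also keeps two numbers $q_k$ and $\hat\theta_k$, both starting at $1/2$. For a later subject in stratum $k$, put $w_t=X_t-q_k$ and

$$
S_t=\bigl(1+\beta w_t(Y_t-\hat\theta_k)\bigr)\exp\bigl(\beta w_t(\hat\theta_k-\tilde\theta_k)\bigr).
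$$

Then update $q_k\leftarrow q_k+\eta w_t$ and $\hat\theta_k\leftarrow\hat\theta_k+\eta w_t^2(Y_t-\hat\theta_k)$. Every stratum pays the fee $f$ when it first appears:

$$
E_n=e^{-fK_n}\prod_{t\le n}S_t. \tag{1}
$$

Because $q_k$ stays in $[0,1]$, the sum $W_k$ of the weights used in stratum $k$ always satisfies

$$
|W_k|=|q_k-\tfrac12|/\eta\le 1/(2\eta). \tag{2}
$$

The error in $\tilde\theta_k$ therefore cannot accumulate. The telescoping in (2) is the device of Gibbs and Candès (2021). Weights that cancel nuisance terms appear in Deshpande et al. (2018), and centering at a prediction follows Howard et al. (2021).

**Theorem 2.1.** *The process (1) is an e-process for $\mathcal H_0$. If $\beta_k=\beta$ for all $k$, then for every rule and every bounded stopping time $\tau$,*

$$
\mathbf E[\log E_\tau]\ \ge\ (1-8\eta)\frac{\beta^2}{2}\,\mathbf E[I_\tau]-2\beta^{4/3}\eta^{-2/3}\,\mathbf E[K_\tau].
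$$

When allocation is constant within strata, $\beta^2I_n/2$ is, to first order in $\beta$, the GRO benchmark of TG. For fixed $\eta$, each stratum costs only order $\beta^{4/3}$. The exponent balances the growth $\beta^2m$ lost in the pilot against a fee of order $\beta/\sqrt m$. All proofs are in the appendix.

**A randomized trial that the null can imitate.** Consider the following trial. Strata are visited one after another. Their baseline risks $\theta_{0,k}$ are independent and uniform, and all have log odds ratio $\beta$. Treatment is assigned by a fair coin. Before each subject, the stratum closes with probability $1/(8T)$, independently of everything else. It closes after $T$ subjects at the latest.

**Theorem 2.2.** *Let $T\ge1$ and $0<\beta\le1/(80T\sqrt{T+2})$. For any number of strata, the data from this trial have exactly the same law as under a mixture of distributions in $\mathcal H_0$. All allocation probabilities in that mixture lie within $1/(40T)$ of $1/2$.*

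No safe test has power above $\alpha$ in this trial, however many strata it includes. Trusting the coin to be exactly fair would remove the obstacle, but trusting it to within $1/(40T)$ would not. Together, the two theorems give the optimal amount of data.

**Theorem 2.3.** *For $\beta\le\beta_0$, $K\ge1$ and $\eta\in[\beta,1/20]$,*

$$
(1-\beta^2)\frac{2\ell}{\beta^2}+c\,\frac{K-1}{\beta^{2/3}}
\ \le\ \mathcal I_+(\beta,K)\ \le\
\frac1{1-8\eta}\left(\frac{2(\ell+\beta)}{\beta^2}+\frac{4K}{(\beta\eta)^{2/3}}\right).
$$

*In particular, as $\beta\to0$, $\mathcal I_+(\beta,K)\sim2\ell/\beta^2$ if and only if $K=o(\ell\beta^{-4/3})$.*

Here $2\ell/\beta^2$ is what is needed in a single stratum with known parameters and a fair coin. For fixed $\alpha$ and $\beta$ of order $n^{-1/2}$, the condition reads $K=o(n^{2/3})$.

**Imputing unfinished blocks.** The same fee makes block methods safe. We use the pairs of Wald (1947), with at most one open block per stratum. A subject opens a block if none is open in their stratum. Otherwise the subject completes the open block if their group differs from the opener's, and is set aside if it does not.

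The first $m$ blocks of a stratum form its pilot, with group means $\tilde\theta_{0,k}$ and $\tilde\theta_{1,k}$. For $\pi\in[0,1]$ let

$$
h_\pi(y_0,y_1)=(1-\pi)\,y_1(1-y_0)-\pi\,y_0(1-y_1).
$$

Each later block receives a stake $\lambda$, chosen before its first outcome, with $|\lambda|\le\Lambda\le1/2$. In an open block, replace the missing outcome by the pilot mean of the missing group. Define

$$
E_n=\exp\Bigl(-\frac{4\Lambda K_n}{\sqrt m}\Bigr)\prod_{\text{non-pilot blocks}}\bigl(1+\lambda h_\pi(y_0,y_1)\bigr). \tag{3}
$$

**Theorem 2.4.** *Suppose every stake used in stratum $k$ satisfies $\lambda(\sigma(\beta_k)-\pi)\le0$, for all $k$. Then, under every rule, (3) is bounded above by a supermartingale starting at 1. In particular, for $\pi=1/2$ it is an e-process for $\mathcal H_0$.*

The stakes may use data from all strata, so cross-talk in the sense of TG remains available.

**Effects of unknown sign.** Each stratum must now learn its own sign. An arrival rule can obstruct this by closing the strata that are learning it correctly. We therefore limit the memory of the learner, using a saturating counter as in Hellman and Cover (1970).

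Let $\mu=\tanh(\beta/2)$, and fix an integer $R\ge1$ with $\mu R\le1/2$. Each stratum keeps a counter $J$, starting at 0. After a completed non-pilot block, add $y_1-y_0$ to $J$ and clip the result to $[-R,R]$. Use (3) with

$$
\pi=\tfrac12,\qquad \lambda=\mu^2J/3,\qquad \Lambda=\mu^2R/3,\qquad m=\lceil\Lambda^{-2/3}\rceil. \tag{4}
$$

**Theorem 2.5.** *For $\beta\le\beta_0$ and $K\ge1$, up to universal constants,*

$$
\mathcal I_\pm(\beta,K)\ \asymp\ \frac{\ell}{\beta^2}+\frac{K^{2/3}\ell^{1/3}}{\beta^2}+\frac{K}{\beta^{6/5}}.
$$

*The upper bound is attained by (4) with a suitable $R$.*

For i.i.d. data and small effects, the familiar dependence is $\sqrt K/\beta^2$ (Canonne et al., 2018). Arbitrary arrivals raise $\sqrt K$ to $K^{2/3}$. Our lower bound for this middle term uses a fair coin under both hypotheses, so it also applies to Model-X tests.

## 3 EXTENSION TO CONFIDENCE SEQUENCES

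We work with $\pi_k=\sigma(\beta_k)$, so that the odds ratio is $\pi_k/(1-\pi_k)$. No effect size, horizon or number of strata is specified in advance.

### 3.1 CS for the common odds ratio

For each $j\ge1$, take pilot length $4^j$. Sum over the non-pilot blocks, with imputation as above, to obtain

$$
A_j=\sum y_1(1-y_0),\qquad B_j=\sum\{y_1(1-y_0)+y_0(1-y_1)\}.
$$

Put

$$
\ell_j=\log\frac{2j(j+1)}{\alpha},\qquad r_j=8^{-j}+\frac{8^j\ell_j+4K_n2^{-j}}{B_j}.
$$

Let $L_n$ be the largest of 0 and the numbers $A_j/B_j-r_j$. Let $U_n$ be the smallest of 1 and the numbers $A_j/B_j+r_j$. Indices with $B_j=0$ are omitted. Finally, let $D_n$ count all completed blocks whose two outcomes differ.

**Theorem 3.1.** *For every parameter and rule, with probability at least $1-\alpha$,*

$$
L_n\le\sup_k\pi_k\quad\text{and}\quad U_n\ge\inf_k\pi_k\qquad\text{for all }n.
$$

*Moreover, on every data sequence with $D_n\ge1$,*

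$$
U_n-L_n\le C\left\{\sqrt{\frac{\ell+\log\log(D_n+3)}{D_n}}+\Bigl(\frac{K_n}{D_n}\Bigr)^{3/2}\right\}.
$$

Under a common odds ratio, $[L_n,U_n]$ is therefore a confidence sequence (CS).

The last term cannot be improved. Run the trial of Theorem 2.2 with $T\ge2$ and the largest permitted $\beta$. Any CS that is valid under all rules contains both $1/2$ and $\sigma(\beta)$ at the end of the trial, with probability at least $1-2\alpha$. Its width is then at least $cT^{-3/2}$. As the number of strata grows, $D_n/K_n$ is of order $T$ by the law of large numbers.

### 3.2 Bounds for the minimum or maximum

If the odds ratios differ, Theorem 3.1 still makes $L_n$ an anytime-valid lower bound on the largest effect, and $U_n$ an upper bound on the smallest. These are the two bounds for which TG combine evidence across strata. They now hold under outcome-dependent arrivals, with no limit on the number of strata.

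## 4 CONCLUSION AND FUTURE WORK

Dropping all assumptions on arrivals does not confine safe testing to few strata. Against a common odds ratio, each stratum costs order $\beta^{-2/3}$ in information. This is negligible for $o(n^{2/3})$ strata, and no method can improve the order.

We have not determined the constants in the terms involving $K$. Our lower bounds use strata that close at unpredictable times, and the cost may be smaller when stratum sizes are predictable. The validity proof for (1) extends to outcomes in $[0,1]$ with the same law in both groups. Optimality for such outcomes remains open.

## S1 PROOFS

### S1.1 The entry fee

**Lemma S1.** *Let $0<\gamma\le1$. Suppose up to $m$ outcomes are assigned to a pilot, each before it is observed, and each is conditionally Bernoulli$(\theta)$. There is a martingale $Z$ that starts at 1, moves only at these outcomes, and always satisfies $Z\ge e^{-\gamma/\sqrt m}$. Once the pilot is complete, with mean $\tilde\theta$,*

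$$
Z\ge\exp\bigl(\gamma|\tilde\theta-\theta|-\gamma/\sqrt m\bigr).
$$

*Proof.* Let $F=|\bar Y-\theta|$ for $m$ independent Bernoulli$(\theta)$ variables. Let $G(i,s)\ge1$ be the expectation of $e^{\gamma F}$ given that the first $i$ variables sum to $s$. Take $Z=G(i,s)/G(0,0)$, evaluated at the current size and sum of the pilot.

We have $\mathbf EF\le1/(2\sqrt m)$, and each variable changes $F$ by at most $1/m$. The bounded differences inequality (McDiarmid, 1989) gives $\mathbf Ee^{\gamma(F-\mathbf EF)}\le e^{\gamma^2/(8m)}$. Hence $G(0,0)\le e^{\gamma/\sqrt m}$. ∎

We also use the following fact, which holds for any parameter. Let $\xi=m^{-1}\sum(Y_t-\theta_{X_t,k})$, summed over at most $m$ pilot outcomes of stratum $k$ seen by a stopping time. Martingale increments are orthogonal. So, conditionally on the first arrival in that stratum,

$$
\mathbf E|\xi|\le1/(2\sqrt m). \tag{5}
$$

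### S1.2 Proof of Theorem 2.1

*Validity.* Under the null, write $\theta_k$ for the common risk in stratum $k$. For a non-pilot subject, $1+u\le e^u$ gives

$$
\mathbf E[S_t\mid\text{past},k_t=k,X_t]\le\exp\bigl(\beta w_t(\theta_k-\tilde\theta_k)\bigr).
$$

Therefore

$$
M_n=\prod_{t\le n}S_t\cdot\exp\Bigl(-\beta\sum_kW_k(\theta_k-\tilde\theta_k)\Bigr)
$$

is a supermartingale. The sum runs over strata with complete pilots.

Take $Z^k$ from Lemma S1 with $\gamma=\beta/(2\eta)$. At each time only one of $M,Z^1,Z^2,\dots$ moves, and which one is known before the outcome. Their product is thus a supermartingale. By (2) and Lemma S1, it is at least $E_n$.

*Growth.* Fix a stratum, drop its index, and let $\delta=\theta_1-\theta_0$. We use the bounds

$$
|\sigma''|\le\sigma',\qquad e^{-|s|}\le\sigma'(z+s)/\sigma'(z)\le e^{|s|}. \tag{6}
$$

They give $(1-\beta)\beta v\le\delta\le1.06\,\beta v$. Also $\delta\le\beta/4$. Since $\log(1+u)\ge u-u^2/2-|u|^3$ for $|u|\le1/2$,

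$$
\log S_t\ge\beta w_t(Y_t-\tilde\theta)-(\tfrac12+\beta)\beta^2w_t^2(Y_t-\hat\theta)^2. \tag{7}
$$

The sums below run over the non-pilot subjects of the stratum up to time $\tau$. For the linear term in (7), write

$$
Y_t-\tilde\theta=(Y_t-\theta_{X_t})+\delta(X_t-\tfrac12)+(\theta_0+\tfrac\delta2-\tilde\theta).
$$

The first part contributes zero in expectation. For the second, each update changes $(q-\frac12)^2$ by $2\eta w_t(q-\frac12)+\eta^2w_t^2$, and these changes have a nonnegative sum. Since $X_t-\frac12=w_t+(q-\frac12)$,

$$
\sum w_t(X_t-\tfrac12)\ge(1-\tfrac\eta2)\sum w_t^2.
$$

The third part is at most $\delta/2+|\xi|$ in absolute value. By (2) and (5), its expected cost in (7) is at most $\beta^2/(16\eta)+\beta/(4\eta\sqrt m)$ per stratum seen.

For the quadratic term we use the argument of Cesa-Bianchi et al. (1996). Put $a=Y_t-\hat\theta$ and $b=Y_t-\theta_0$. One update changes $(\hat\theta-\theta_0)^2$ by

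$$
\eta w_t^2\{2a(b-a)+\eta w_t^2a^2\}\le\eta w_t^2\{b^2-(1-\eta)a^2\}.
$$

Summing gives

$$
(1-\eta)\sum w_t^2(Y_t-\hat\theta)^2\le\sum w_t^2(Y_t-\theta_0)^2+1/\eta.
$$

In either group, $(Y_t-\theta_0)^2$ has conditional mean at most $v+\delta$. After taking expectations, the coefficient of $\sum w_t^2$ is therefore at least

$$
\beta\delta(1-\tfrac\eta2)-\frac{(\frac12+\beta)\beta^2(v+\delta)}{1-\eta}
\ \ge\ \frac{\beta^2v}{2}\bigl\{2(1-1.5\eta)-(1+4.4\eta)\bigr\}
\ \ge\ (1-8\eta)\frac{\beta^2v}{2}.
$$

Now $\mathbf E[w_t^2\mid\text{past},k_t]\ge e_t(1-e_t)$, and a pilot carries information at most $m/16$. Including the fee, the total cost per stratum is at most

$$
\frac{3\beta}{4\eta\sqrt m}+0.65\,\frac{\beta^2}{\eta}+\frac{\beta^2m}{32}\ \le\ 2\beta^{4/3}\eta^{-2/3}.\qquad∎
$$

### S1.3 Proof of Theorem 2.2

A *record* is a possibly empty list $r=(x_1,y_1,\dots,x_i,y_i)$ of the data of one stratum. Let $\varphi_r$ be the Beta$(1+\sum y_j,\ 1+i-\sum y_j)$ density, and let $\bar p=\bar p(r)$ be its mean. For a probability $p$, write $p[y]=p^y(1-p)^{1-y}$.

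The next lemma uses arrivals to steer a posterior, in the spirit of the splitting argument of Aumann and Maschler (1995).

**Lemma S2.** *Let $Q$ be a law on records of length at most $T$. Suppose that after every initial segment $r$, including the empty one:*

1. *the record ends with conditional probability at least $5\varepsilon\sqrt{T+2}$;*
2. *if it continues, the next group is a fair coin;*
3. *given next group $x$, the conditional success probability $p=p(r,x)$ satisfies $|p-\bar p|\le\varepsilon\bar p(1-\bar p)$.*

*Then $Q$ is a mixture, over uniform $\theta$, of record laws in which both groups have risk $\theta$ and all allocation probabilities lie within $\varepsilon\sqrt{T+2}$ of $1/2$.*

*Proof.* Let $\theta^*$ be the median of $\varphi_r$, and put $d_r=\int|\theta-\theta^*|\varphi_r(\theta)\,d\theta$. A log-concave density with standard deviation $s$ is bounded by $1/s$ (Lovász and Vempala, 2007, Lemma 5.5). Its mean absolute deviation about any point is therefore at least $s/4$. For $i\le T-1$ this gives

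$$
d_r\ge\frac14\sqrt{\frac{\bar p(1-\bar p)}{i+3}}\ge\frac{\bar p(1-\bar p)}{2\sqrt{T+2}}.
$$

Define

$$
\zeta_{r,x}(\theta)=1+\frac{p(r,x)-\bar p(r)}{d_r}\operatorname{sign}(\theta-\theta^*).
$$

Then $|\zeta_{r,x}-1|\le a:=2\varepsilon\sqrt{T+2}<1$. Moreover, $\varphi_r\zeta_{r,x}$ is a probability density with mean $p(r,x)$.

Write $Q(\cdot)$ for the probability of an initial segment. Set $\nu_\theta(\varnothing)=1$ and

$$
\nu_\theta(r,x)=Q(r,x)\,\varphi_r(\theta)\,\zeta_{r,x}(\theta),\qquad \nu_\theta(r,x,y)=\nu_\theta(r,x)\,\theta[y].
$$

Integrating over $\theta$ returns $Q(r,x)$ and $Q(r,x,y)$. It remains to show that each $\nu_\theta$ comes from a rule.

For $r'=(r,x,y)$, Bayes' formula gives

$$
\nu_\theta(r')=Q(r')\varphi_{r'}(\theta)\,\zeta_{r,x}(\theta)\,\frac{\bar p(r)[y]}{p(r,x)[y]}
\ \ge\ Q(r')\varphi_{r'}(\theta)\,\frac{1-a}{1+\varepsilon}.
$$

By condition 1,

$$
\sum_{x'}\nu_\theta(r',x')\le Q(r')\varphi_{r'}(\theta)\,(1-2a-\varepsilon)(1+a).
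$$

Since $1-2a-\varepsilon\le(1-a)/\{(1+a)(1+\varepsilon)\}$, we obtain $\sum_{x'}\nu_\theta(r',x')\le\nu_\theta(r')$. The last display also gives this inequality for the empty record.

The required rule, after record $r$, sends a subject of group $x$ with probability $\nu_\theta(r,x)/\nu_\theta(r)$ and otherwise closes the stratum. Its allocation probability is $\zeta_{r,1}/(\zeta_{r,0}+\zeta_{r,1})$, which lies within $a/2$ of $1/2$. ∎

**Lemma S3.** *Let the baseline risk be uniform and the log odds ratio be $b$, with $|b|\le1/4$. Let $p_b(r,x)$ be the Bayes predictive success probability in group $x$, computed from the Bernoulli likelihood of $r$. There is a number $\kappa=\kappa(r,x)$, not depending on $b$, such that*

$$
|\kappa|\le\bar p(1-\bar p),\qquad |p_b-\bar p-b\kappa|\le3b^2\,\bar p(1-\bar p).
$$

*In particular, $|p_b-\bar p|\le2|b|\,\bar p(1-\bar p)$.*

*Proof.* Append two zeros to $x_1,\dots,x_i$ to account for the prior, and let $\bar x$ be the mean of these $i+2$ numbers. The posterior log density of $z=\sigma^{-1}(\theta_0)+b\bar x$ has derivative

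$$
1+\sum y_j-(i+2)H(z),\qquad H(z)=\frac1{i+2}\sum_j\sigma\bigl(z+b(x_j-\bar x)\bigr).
$$

Taylor's theorem and (6) give $|H(z)-\sigma(z)|\le e^{|b|}b^2\sigma'(z)/8$. By (6) again,

$$
\sigma(z-b^2)\le H(z)\le\sigma(z+b^2).
$$

Let $V$ be the logit of a variable with density $\varphi_r$. Its log density has the derivative above with $\sigma$ in place of $H$. Hence $z$ lies between $V-b^2$ and $V+b^2$ in likelihood ratio order, and so in stochastic order.

Put $G(s)=\mathbf E\sigma(V+s)$. It follows that $p_b$ lies between the two values $G\bigl(b(x-\bar x)\pm b^2\bigr)$. We have

$$
G(0)=\bar p,\qquad 0\le G'(0)\le\bar p(1-\bar p),\qquad |G''(s)|\le e^{|s|}G'(0).
$$

Expanding $G$ on $|s|\le5|b|/4$ proves the claim with $\kappa=(x-\bar x)G'(0)$. ∎

In the trial of Theorem 2.2, Lemma S3 verifies condition 3 of Lemma S2 with $\varepsilon=2\beta$. Condition 1 holds because $10\beta\sqrt{T+2}\le1/(8T)$. Apply Lemma S2 independently in each stratum, and note that $\varepsilon\sqrt{T+2}\le1/(40T)$. ∎

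### S1.4 Proof of Theorem 2.3

*Upper bound.* Let $\tau$ be the first time at which (1) reaches $1/\alpha$. Since $\log S_t\le\beta$, we have $\log E_{\tau\wedge n}\le\ell+\beta$. Apply Theorem 2.1 to $\tau\wedge n$ and let $n\to\infty$.

The lower bounds use the following observation.

**Lemma S4.** *Suppose an experiment begins with $K$ records of length at most $T$, each with a uniform baseline risk and a fair coin. Suppose each record has length $T$ with probability at least $7/8$. If a test rejects during these records with probability at most $1/2$, then the expected information it uses from them is at least $KT/384$.*

*Proof.* Since $\mathbf Ev_k=1/6$ and $v_k\le1/4$, the total information in the records has mean at least $KT(\frac1{24}-\frac1{128})$. It never exceeds $KT/16$. Removing the event of rejection therefore lowers the mean by at most $KT/32$. ∎

*Lower bound.* Choose $T$ of order $\beta^{-2/3}$ so that Theorem 2.2 applies. Run that trial on $K-1$ strata. Then continue forever, with a fair coin, in a last stratum with risks $1/2$ and $\sigma(\beta)$.

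Compare this with the null mixture that imitates the first phase and uses the average of the two risks in the last stratum. A safe test rejects in the first phase with probability at most $\alpha$. By Lemma S4, that phase contributes at least $(K-1)T/384$ to $\mathbf E[I_\tau]$.

We may assume $\mathbf E[I_\tau]<\infty$, so that the test rejects almost surely. By data processing, the KL divergence between the two laws of the stopped data is at least $\ell$. The first phase contributes no divergence.

Each subject in the last stratum carries information $1/16$. With $\delta=\sigma(\beta)-\frac12\le\beta/4$, each contributes divergence at most

$$
\frac{(\delta/2)^2}{2(\frac14-\delta^2)}\le\frac{\beta^2}{32(1-\beta^2)}.
$$

By Wald's identity, the last stratum contributes at least $(1-\beta^2)2\ell/\beta^2$ to $\mathbf E[I_\tau]$. A supremum over alternatives is at least this average over baseline risks, which proves the lower bound.

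For the final assertion, put $u=K\beta^{4/3}/\ell$. If $u\to0$, take $\eta=\max(\beta,u)$ in the upper bound. The converse follows from the lower bound. ∎

### S1.5 Proof of Theorem 2.4

Let $d_k=\theta_{1,k}(1-\theta_{0,k})+\theta_{0,k}(1-\theta_{1,k})$. Then

$$
h_\pi(\theta_{0,k},\theta_{1,k})=d_k\,(\sigma(\beta_k)-\pi).
$$

Let $M_n$ be the product in (3), without the fee and with missing outcomes replaced by their *true* means. The function $h_\pi$ is affine in each argument. Opening a block therefore multiplies $M$ by a factor with conditional mean $1+\lambda d_k(\sigma(\beta_k)-\pi)\le1$. Completing a block multiplies $M$ by a factor with conditional mean 1. So $M$ is a supermartingale.

On $[0,1]^2$, the function $h_\pi$ and both its partial derivatives are at most 1 in absolute value. For an open block that lacks group $x$, the two imputations thus give log factors that differ by at most

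$$
2\Lambda|\tilde\theta_{x,k}-\theta_{x,k}|. \tag{8}
$$

Multiply $M$ by the martingales of Lemma S1, one for each group in each stratum, with $\gamma=2\Lambda$. As in Section S1.2, the product is a supermartingale. By (8), it dominates (3). ∎

### S1.6 Proof of Theorem 2.5

*Upper bound.* Consider a stratum with $\beta_k=\beta$. For the opposite sign, negate $J$ and $y_1-y_0$ throughout. Put $\Gamma=R(R+1)$ and

$$
g_0(j)=\Gamma-j(j+1),\qquad g_1(j)=-\tfrac\mu3(2j+1)g_0(j),\qquad g=g_0+g_1.
$$

These functions vanish at $j=R$ and $j=-R-1$. Between those points, $0\le g_0\le\Gamma$ and $|g_1|\le g_0/3$. Define $\Phi$ on $\{-R,\dots,R\}$ by $\Phi(j+1)-\Phi(j)=g(j)$. Its oscillation is at most $6R^3$.

Given that its two outcomes differ, a block has $y_1-y_0=\pm1$ with probabilities $(1\pm\mu)/2$. Under this conditioning, the change $\Delta\Phi$ in $\Phi(J)$ satisfies, including at the endpoints,

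$$
\begin{aligned}
J+\mathbf E\Delta\Phi&=J+\tfrac12\{g(J)-g(J-1)\}+\tfrac\mu2\{g(J)+g(J-1)\}\\
&=\tfrac23\mu\Gamma+\tfrac\mu2\{g_1(J)+g_1(J-1)\}\ \ge\ \tfrac13\mu R^2.
\end{aligned}
$$

The factor of a completed block is $1+bJ(y_1-y_0)$, with $b=\mu^2/6$. Using $\log(1+u)\ge u-u^2$ and $d_k\ge v_k$, we get for two fresh outcomes

$$
\mathbf E\bigl[\log(1+bJ(y_1-y_0))+b\mu\,\Delta\Phi\bigr]\ge d_k\bigl(\tfrac13b\mu^2R^2-b^2R^2\bigr)\ge v_k\Lambda^2/4. \tag{9}
$$

Sum the bracket in (9), minus $v_k\Lambda^2/4$, over all non-pilot blocks opened so far. For an open block, average over its missing outcome. This sum is a submartingale.

The terms in $\Phi$ telescope to at most $6b\mu R^3=\mu^3R^3$ per stratum. By Jensen's inequality, the averaged log factor of an open block exceeds its imputed log factor by at most (8). Let $O_k$ count the non-pilot blocks opened in stratum $k$ by a bounded stopping time $\tau$. Using (5) and including the fee,

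$$
\mathbf E\log E_\tau\ge\frac{\Lambda^2}4\,\mathbf E\sum_kv_kO_k-K\Bigl(\mu^3R^3+\frac{6\Lambda}{\sqrt m}\Bigr).
$$

Given the past and $k_t$, subject $t$ joins a block with probability at least $e_t(1-e_t)$. At most $2m+2O_k$ subjects of stratum $k$ do so. Hence $\mathbf EI_\tau\le Km/2+2\,\mathbf E\sum_kv_kO_k$, and

$$
\mathbf E\log E_\tau\ge\frac{\Lambda^2}{8}\,\mathbf EI_\tau-K\bigl(\mu^3R^3+7\Lambda^{4/3}\bigr).
$$

One subject multiplies (3) by at most 3. Put $\rho=\mu R$. As in Section S1.4, the first time $\tau$ at which (3) reaches $1/\alpha$ satisfies

$$
\mathbf EI_\tau\le C\Bigl\{\frac{\ell}{\beta^2\rho^2}+\frac{K\rho}{\beta^2}+\frac{K}{(\beta\rho)^{2/3}}\Bigr\}.
$$

The upper bound follows by taking $R=\lfloor\rho^*/\mu\rfloor$, where

$$
\rho^*=\min\bigl\{\tfrac12,\ \max\{(\ell/K)^{1/3},\beta^{4/5}\}\bigr\}.
$$

*Lower bound: the construction.* The first term follows from Theorem 2.3. For the other two, fix $\rho\in[\beta,1/2]$ and an integer $1\le T\le\rho/(256\beta^2)$. Give a stratum a uniform baseline risk, an independent fair sign $s$, log odds ratio $s\beta$, a fair coin and at most $T$ subjects.

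Let $\bar s$ be the conditional mean of $s$, given the record and given that the stratum is still open. Whenever an outcome makes $|\bar s|>\rho$, close the stratum with total conditional probability

$$
\chi=\frac{|\bar s|-\rho}{1-\rho},
$$

doing so only if $s=\operatorname{sign}\bar s$. This is possible because $\chi\le(1+|\bar s|)/2$. If the stratum stays open, $|\bar s|$ returns to $\rho$. Set $\chi=0$ after all other outcomes.

Given $s$ and the record, closure does not involve the baseline risk. The predictive success probability is therefore

$$
p=\tfrac{1+\bar s}2\,p_\beta+\tfrac{1-\bar s}2\,p_{-\beta}.
$$

By Lemma S3,

$$
|p-\bar p|\le(\beta\rho+3\beta^2)\,\bar p(1-\bar p)\le4\beta\rho\,\bar p(1-\bar p). \tag{10}
$$

An outcome $y$ changes $\bar s$ by $(1-\bar s^2)(p_\beta[y]-p_{-\beta}[y])/(2p[y])$. This change has conditional mean zero. By Lemma S3, it is at most $4\beta$ in absolute value. Clipping $|\bar s|$ back to $\rho$ lowers $\bar s^2$ by at least $2\rho(1-\rho)\chi\ge\rho\chi$.

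Freeze the clipped value when the stratum closes. Summing the changes in its square gives

$$
0\le16\beta^2T-\rho\,\mathbf E\sum\chi.
$$

So this mechanism closes the stratum with probability $\mathbf E\sum\chi\le1/16$.

In both cases below, we run $K$ independent strata of this kind and then continue in one of them. For fixed risks and signs this is a rule with at most $K$ strata.

*Lower bound: the third term.* Take $\rho=\beta^{4/5}$ and $T=\lfloor c\beta^{-6/5}\rfloor$. Add an independent closure with probability $1/(16T)$ before each subject. This leaves (10) unchanged, and a record has full length with probability at least $7/8$.

For small $c$, we have $20\beta^{9/5}\sqrt{T+2}\le1/(16T)$. Lemma S2 thus applies with $\varepsilon=4\beta\rho$, and a safe test rejects during the records with probability at most $\alpha$. Lemma S4 gives a lower bound of order $K\beta^{-6/5}$.

*Lower bound: the second term.* Put $\rho=(\ell/K)^{1/3}$. If $\rho>1/2$, the second term is at most four times the first. If $\rho<\beta$, it is at most the third. So assume $\rho\in[\beta,1/2]$, and take $T=\lfloor\rho/(256\beta^2)\rfloor$.

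Consider the null mixture with uniform risks, a fair coin, and the same closure probabilities as functions of the record alone. Its predictive success probability is $\bar p$. By (10), each subject contributes KL divergence at most

$$
\frac{(p-\bar p)^2}{\bar p(1-\bar p)}\le4\beta^2\rho^2.
$$

The total over the $K$ records is at most $K\rho^3/64=\ell/64$.

Rejecting during the records with probability at least $1/2$ would require divergence at least $\frac12\log\frac1{4\alpha}\ge\ell/6$. Lemma S4 therefore applies. It gives a lower bound of order $KT$, which is of order $K^{2/3}\ell^{1/3}/\beta^2$. ∎

### S1.7 Proof of Theorem 3.1

*Coverage.* Use (3) with $m=4^j$, $\Lambda=8^{-j}$ and constant stake $\pm\Lambda$. Since $h_\pi^2\le y_1(1-y_0)+y_0(1-y_1)$,

$$
\log E_n\ge\pm\Lambda(A_j-\pi B_j)-\Lambda^2B_j-4\Lambda K_n2^{-j}.
$$

Theorem 2.4 applies to the positive stake with $\pi=\sup_k\pi_k$, and to the negative stake with $\pi=\inf_k\pi_k$. By Ville's inequality, the probability that any of these processes ever reaches its threshold $e^{\ell_j}$ is at most $\sum_j2e^{-\ell_j}=\alpha$. Off that event, rearranging the display gives both bounds.

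*Width.* Put

$$
\ell'=\ell+\log\log(D_n+3),\qquad \omega=\sqrt{\ell'/D_n}+(2K_n/D_n)^{3/2}.
$$

If $\omega>1/8$, the width is at most $1<8\omega$. Otherwise choose $j\ge1$ with $\omega\le8^{-j}<8\omega$.

Then $4^j\le\omega^{-2/3}\le D_n/(2K_n)$, so $B_j\ge D_n-4^jK_n\ge D_n/2$. Also $8^j\le\sqrt{D_n}$, so $\ell_j\le C\ell'$. Therefore

$$
r_j\le8\omega+\frac{2C\ell'}{\omega D_n}+\frac{16K_n\omega^{1/3}}{D_n}\le(16+2C)\,\omega.
$$

The claim follows from $U_n-L_n\le2r_j$. ∎
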